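\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{theorem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\la{\langle}
\def\ra{\rangle}
\def\emp{\emptyset}
\def\tto{\rightrightarrows}
\def\Lm{\Lambda}
\def\h{\hfill$\Box$\medskip}
\def\pf{\noindent{\bf Proof.} }
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[theorem]{Remark}}

\begin{document}
\begin{center}
{\bf UNIVERSALITY AND SHARP THRESHOLDS IN THE SECOND-ORDER CALCULUS OF SWEEPING PROCESSES WITH CONTROLLED POLYHEDRA}
\end{center}
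\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Optimality conditions for discretized sweeping processes over controlled polyhedra rest on the coderivative of the normal cone mapping with respect to the state, the normals, and the offsets. When the active normals are positively linearly independent, as we assume throughout, Cao, Colombo, Mordukhovich, and Nguyen replace this coderivative by an explicit upper estimate. We show how far the estimate can be improved for the coderivative value at zero. For $m$ inequalities in $\R^n$, this value is always determined by the oriented matroid of the active normals and the reaction vector if and only if $n\le5$ or $m\le n+1$. For $m=n+2$ with $n$ unrestricted it is universal: as the reaction runs through an affine cube, a fixed vector can belong to it on exactly any prescribed compact semialgebraic subset. Membership is decidable in polynomial time for $m\le n+1$ and is complete for the existential theory of the reals for $m=n+2$. Universality carries over to Lipschitzian stability under one mixed constraint and to the normal form of the discrete Euler--Lagrange conditions.\\[1ex]
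{\em Key words.} Sweeping process, Controlled polyhedra, Coderivative, Necessary optimality conditions, Universality, Existential theory of the reals\\[1ex]
{\em AMS Subject Classifications}: 49J52; 49J53; 49M25; 52B35; 68Q17

\section{Problem Formulation and Initial Discussions}\label{intro}

We study the limits of the {\em second-order calculus} behind necessary optimality conditions for the {\em controlled sweeping process}
\begin{equation}\label{SP}
\dot x(t)\in-G\big(x(t),a(t),b(t)\big)+g\big(x(t),u(t)\big).
\end{equation}
Here the normals $a=(a_1,\ldots,a_m)\in\R^{mn}$, the offsets $b\in\R^m$, and $u$ are controls, and $G$ is the {\em normal cone mapping}
\begin{equation}\label{G}
G(x,a,b):=N\big(x;C(a,b)\big),\qquad C(a,b):=\big\{x\in\R^n\;\big|\;\la a_i,x\ra\le b_i,\;i=1,\ldots,m\big\}.
\end{equation}
For $x\in C(a,b)$, the set $G(x,a,b)$ is the convex cone generated by the normals with indices in the active set $I:=\{i\,|\,\la a_i,x\ra=b_i\}$. We call its elements {\em reactions}.

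Cao, Colombo, Mordukhovich, and Nguyen \cite{ccmn} approximate Bolza problems for \eqref{SP} by discrete problems $(P_k)$, for which they give two sets of necessary conditions. The first \cite[Theorem~7.1]{ccmn} contains an Euler--Lagrange inclusion that involves the limiting coderivative $D^*G$. The second \cite[Theorem~7.2]{ccmn} is stated through the problem data and comes from inserting the explicit estimate of $D^*G$ in \cite[Lemma~6.1]{ccmn}. That estimate is an equality when the active normals are linearly independent (LICQ). A main point of \cite{ccmn} is to require only their {\em positive} linear independence (PLICQ), and then just an inclusion is available. Can it be sharpened to an equality of the same explicit kind, so that nothing is lost between the two theorems?

Earlier results suggest that it can. Exact formulas without constraint qualifications are known for a fixed polyhedron \cite{dr,hmn} and for varying offsets \cite{hy}. They are unions, over index sets, of pieces described by linear conditions. For fixed sets given by nonlinear inequalities see \cite{go}. When the normals vary, chain rules give exact formulas under LICQ \cite{chhm,qt}. Under PLICQ there are the upper estimates of \cite{chhm,mo,qui}, and the optimality conditions of \cite{ccmn,ccmn2,hjm} rely on estimates of this kind.

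We show that the answer is negative, and we locate where the obstruction begins. It is already present in the value $D^*G(z)(0)$ at $z=(x,a,b,v)$, which is the value that enters stability criteria and the qualification conditions of coderivative calculus. Under PLICQ this value has the form
\begin{equation}\label{Q}
D^*G(z)(0)=\big\{\Phi(q)\;\big|\;q\in Q(z)\big\},\qquad\Phi(q):=\Big(\sum_{i=1}^mq_ia_i,\;q_1x,\ldots,q_mx,\;-q\Big),
\end{equation}
with a cone $Q(z)\subset\R^m$. The estimate of \cite[Lemma~6.1]{ccmn} says that the vectors of $Q(z)$ are supported in $I$. Our results, all under PLICQ, are the following.\\[1ex]
{\bf(i)} {\em Sharp thresholds.} The cone $Q(z)$ is always determined by the oriented matroid of the active normals and the reaction if and only if $n\le5$ or $m\le n+1$. In this range we describe it by linear conditions (Theorem~\ref{comb}). For eight inequalities in $\R^6$, it can change when the reaction crosses a cubic hypersurface (Theorem~\ref{sharp}).\\[1ex]
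{\bf(ii)} {\em Universality.} For every compact semialgebraic set $\Theta\subset[-1,1]^\kappa$ there are a dimension $n$, a fixed cone given by $n+2$ inequalities in $\R^n$, a fixed vector $q$, and reactions depending affinely on $\theta\in[-1,1]^\kappa$ such that $q\in Q(z)$ exactly for $\theta\in\Theta$ (Theorem~\ref{univ}). This is our main result.\\[1ex]
{\bf(iii)} {\em Complexity.} For rational data, deciding whether $q\in Q(z)$ takes polynomial time if $m\le n+1$ and is $\exists\R$-complete if $m=n+2$, with $n$ part of the input (Theorem~\ref{compl}).\\[1ex]
{\bf(iv)} {\em Stability and optimality.} The same set $\Theta$ is where the relation $v\in G(x,a,b)$, cut by one mixed state-control inequality, fails to be Lipschitz-like (Corollary~\ref{stab}). It is also where a certain process satisfies the conditions of \cite[Theorem~7.1]{ccmn} in normal form, although that process satisfies those of \cite[Theorem~7.2]{ccmn} for all $\theta$ (Corollary~\ref{opt}).\vspace{1ex}

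No nonlinear function is supplied as data in (ii). The mapping $G$ depends only on $n$ and $m$, and $\Theta$ is encoded in the point at which $G$ is differentiated.

The model for such statements is Mn\"ev's universality theorem \cite{mnev}, with Shor's reduction to elementary equations \cite{shor}; see the survey \cite{scm}. Closest in spirit are the universality theorems for nonnegative factorizations \cite{shitov} and nested polytopes \cite{dhm}, and the realization of compact semialgebraic sets in \cite{aam}. From this circle of ideas we borrow the reduction to sums and products and the passage from vectors to their linear dependencies (Gale duality). We know of no published result of this type for the mapping \eqref{G}.

Section~\ref{prel} fixes the assumptions and translates membership in $Q(z)$ into a question about flat sections of a polyhedron of multipliers. Section~\ref{low} answers it below the thresholds. Section~\ref{uni} proves universality, and Section~\ref{cons} derives (iii) and (iv). Section~\ref{exam} works out the example in $\R^6$ that completes (i).

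\section{Standing Assumptions and Preliminaries}\label{prel}

We follow \cite{m18,rw}. A vector $z^*$ is a {\em regular normal} to $\Omega$ at $z\in\Omega$ if $\la z^*,z'-z\ra\le o(\|z'-z\|)$ for $z'\in\Omega$. The {\em limiting normal cone} $N(z;\Omega)$ consists of the limits of regular normals at points of $\Omega$ that tend to $z$. It is compatible with products of sets and with smooth changes of coordinates \cite[6.7 and 6.41]{rw}. The {\em coderivative} of a multifunction $\Psi$ is
$$
D^*\Psi(\xi,\eta)(w):=\big\{\xi^*\;\big|\;(\xi^*,-w)\in N\big((\xi,\eta);\gph\Psi\big)\big\}.
$$
A {\em flat} is a nonempty affine subspace, and a {\em plane} is a two-dimensional flat. We write $\cone$ for the convex conic hull, with $\cone\emp=\{0\}$, and $A$ for the matrix with rows $a_i$. Our {\em standing assumptions} are:\vspace{1ex}

{\bf(H1)} The point $z=(x,a,b,v)$ belongs to $\gph G$.

{\bf(H2)} PLICQ holds: if $\sum_{i\in I}p_ia_i=0$ with all $p_i\ge0$, then all $p_i=0$.\vspace{1ex}

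By Gordan's theorem there is $\bar w\in\R^n$ with $\la a_i,\bar w\ra\ge2$ for $i\in I$. Hence, for all $a'$ near $a$,
\begin{equation}\label{bound}
\Big[p\in\R^I_+,\;\sum_{i\in I}p_ia_i'=v'\Big]\Longrightarrow\sum_{i\in I}p_i\le\la v',\bar w\ra.
\end{equation}
Thus the multipliers $p$ are locally uniformly bounded, and $\gph G$ is locally closed around $z$.

For $q\in\R^m$ we always write $J:=\{i\,|\,q_i<0\}$. The first lemma says that $q\in Q(z)$ when the constraints in $J$ can all be made indispensable for carrying the reaction by an arbitrarily small perturbation.

\begin{lemma}[\bf indispensable constraints]\label{indis}
Representation \eqref{Q} holds. Moreover, $q\in Q(z)$ if and only if there are a set $M$ with $\supp q\subset M\subset I$ and sequences $a^k\to a$, $v^k\to v$ such that the sets
$$
\Lm^k:=\Big\{p\in\R^M_+\;\Big|\;\sum_{i\in M}p_ia^k_i=v^k\Big\}
$$
are nonempty and $p_j>0$ for all $p\in\Lm^k$ and $j\in J$.
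\end{lemma}
\pf The substitution $s:=b-Ax$ transforms $\gph G$ into $\R^n\times\Gamma$, where
$$
\Gamma:=\big\{(a,s,v)\;\big|\;s\ge0,\;v\in\cone\{a_i\,|\,s_i=0\}\big\}.
$$
Therefore $D^*G(z)(0)$ consists of the vectors $\Phi(q)+(0,\alpha,0)$ with $(\alpha,-q,0)\in N((a,s,v);\Gamma)$.

Let $(\alpha,-q,0)$ be the limit of regular normals $(\alpha^k,-q^k,-w^k)$ to $\Gamma$ at $(a^k,s^k,v^k)\to(a,s,v)$. We may assume that $M:=\{i\,|\,s^k_i=0\}\subset I$ does not depend on $k$. Then $\Lm^k\ne\emp$. Take any $p\in\Lm^k$, extended by zeros. For each $\delta\in\R^{mn}$ the point $(a^k+\delta,s^k,v^k+\sum p_i\delta_i)$ lies in $\Gamma$. Hence $\alpha^k_i=p_iw^k$, and $\alpha=0$ by \eqref{bound}. This proves \eqref{Q}.

For $i\notin M$ we can move $s^k_i$ in both directions within $\Gamma$, so $q^k_i=0$. If $p_j=0$, we can increase $s^k_j$, so $q^k_j\ge0$. Since $q^k_j<0$ for $j\in J$ and large $k$, the stated condition follows.

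Conversely, assume this condition. Put $s^k_i:=0$ for $i\in M$ and $s^k_i:=s_i+1/k$ otherwise, and fix a large $k$. Every $(a',s',v')\in\Gamma$ close enough to $(a^k,s^k,v^k)$ has $s'_j=0$ for all $j\in J$. Otherwise, for some $j\in J$, we would have $v'\in\cone\{a'_i\,|\,i\in M\setminus\{j\}\}$ along a sequence converging to that point, and \eqref{bound} would give $p\in\Lm^k$ with $p_j=0$. Consequently
$$
\la-q,s'-s^k\ra=-\sum_{i\in M\setminus J}q_is'_i\le0.
$$
So $(0,-q,0)$ is a regular normal at $(a^k,s^k,v^k)$, and $q\in Q(z)$. \h

Next we eliminate the sequences. Call $M$ {\em admissible} for $q$ if $\supp q\subset M\subset I$ and $v\in\cone\{a_i\,|\,i\in M\}$. For such $M$ put $L:=M\setminus J$, $d:=|M|-n$, and
$$
E_M:=\Big\{p\in\R^M\;\Big|\;\sum_{i\in M}p_ia_i=v\Big\},\quad P_M:=\big\{p\in E_M\;\big|\;p_i\ge0,\;i\in L\big\},\quad\Lm_M:=E_M\cap\R^M_+.
$$
The set $\Lm_M\subset P_M$ is a nonempty polytope. If $r$ denotes the rank of $\{a_i\,|\,i\in M\}$, then $\dim E_M=d+n-r$.

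\begin{proposition}[\bf reduction to flat sections]\label{crit}
We have $q\in Q(z)$ if and only if some admissible set $M$ satisfies at least one of the following conditions:

{\bf(F)} There is a flat $E\subset E_M$ with $\dim E\ge d$ and $\emp\ne E\cap P_M\subset\Lm_M$.

{\bf(D)} There are a set $S$ with $J\subset S\subset M$ and $|S|\le n-1$, and a vector $w\ne0$, such that
$$
v\in\cone\{a_i\,|\,i\in S\},\qquad\la a_i,w\ra=0\;\mbox{ for }\;i\in S,\qquad\la a_i,w\ra\ge0\;\mbox{ for }\;i\in M.
$$
\end{proposition}
\pf We apply Lemma~\ref{indis} in three steps.\\[1ex]
{\bf Step~1:} {\em Sufficiency of} (F). Take $\bar p\in E\cap P_M$ and let $D:=E-\bar p$. The linear map $\mathcal Ap:=\sum_{i\in M}p_ia_i$ vanishes on $D$, and $\dim(\R^M/D)\le n$. Hence there are linear maps $\mathcal A^k\to\mathcal A$ with kernel exactly $D$. Let $a^k_i$, $i\in M$, be their columns, and put $v^k:=\mathcal A^k(\bar p+{\bf1}_J/k)$, where ${\bf1}_J$ is the indicator vector of $J$. The solution set of $\mathcal A^kp=v^k$ is $E+{\bf1}_J/k$. Thus $\Lm^k=(E\cap P_M)+{\bf1}_J/k$, which is nonempty and has positive $J$-coordinates.\\[1ex]
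{\bf Step~2:} {\em Sufficiency of} (D). Write $v=\sum_{i\in S}\bar p_ia_i$ with $\bar p_i\ge0$. Choose linearly independent vectors $a^k_i\in w^\perp$, $i\in S$, with $a^k_i\to a_i$. Put $a^k_i:=a_i+w/k$ for $i\in M\setminus S$ and $v^k:=\sum_{i\in S}(\bar p_i+1/k)a^k_i$. Taking the scalar product with $w$ shows that each $p\in\Lm^k$ vanishes outside $S$. Independence then gives $p_i=\bar p_i+1/k>0$ on $S\supset J$.\\[1ex]
{\bf Step~3:} {\em Necessity.} Take $M$, $a^k$, $v^k$ from Lemma~\ref{indis}. By \eqref{bound} we may assume that the sets $\Lm^k$ are uniformly bounded, and so $M$ is admissible. The flat $E^k:=\{p\in\R^M\,|\,\sum p_ia^k_i=v^k\}$ has dimension at least $d$, and
\begin{equation}\label{red}
\big\{p\in E^k\;\big|\;p_i\ge0,\;i\in L\big\}=\Lm^k.
\end{equation}
Indeed, a segment in the left-hand set could leave $\Lm^k$ only at a point of $\Lm^k$ with a vanishing $J$-coordinate, and there is no such point.

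If $L=\emp$, then $E^k$ is bounded, so $d\le0$ and (F) holds with a singleton. Otherwise consider the linear program
\begin{equation}\label{LP}
\mbox{maximize }\;t\;\mbox{ subject to }\;p\in E^k,\quad p_i\ge t\;\mbox{ for }\;i\in L.
\end{equation}
By \eqref{red} its value $\tau_k$ is finite and nonnegative, and its optimal points $p$ form a polytope in $\Lm^k$. Let $p^k$ be a vertex of this polytope. Along a subsequence, $\tau_k\to\tau$, $p^k\to\bar p\in\Lm_M$, and the subspaces $E^k-p^k$ have constant dimension and converge to a subspace $D$.

Suppose that $\tau>0$, and put $E:=\bar p+D\subset E_M$. For $p\in E\cap P_M$ and $0<t<1$, the point $(1-t)\bar p+tp$ has positive $L$-coordinates. It is a limit of points of $E^k$, and these eventually lie in $\Lm^k$ by \eqref{red}. So it is nonnegative. Letting $t\to1$ gives $p\in\Lm_M$, which proves (F).

Suppose that $\tau=0$. Duality in \eqref{LP} provides $w^k\in\R^n$ such that the numbers $\la a^k_i,w^k\ra$, $i\in M$, are nonnegative, add up to $1$, and vanish on
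$$
S^k:=J\cup\{i\in L\,|\,p^k_i>\tau_k\}.
$$
The vectors $a^k_i$, $i\in S^k$, are linearly independent, since a dependency would move $p^k$ in both directions within the optimal polytope. They are orthogonal to $w^k\ne0$, so $|S^k|\le n-1$. Along a further subsequence, $S^k=S$ and $w^k/\|w^k\|\to w$. As $\bar p$ vanishes outside $S$, we obtain (D). \h

\begin{remark}\label{rem}
The following observations are used repeatedly.

{\bf(a)} Condition (D) implies that some point of $\Lm_M$ has at least $d+1$ vanishing $L$-coordinates. The converse holds if $r<n$, because $w$ can then be taken orthogonal to all $a_i$, $i\in M$.

{\bf(b)} If $d\ge0$, the flat in (F) may be taken of dimension exactly $d$: pass to a subflat through a point of $E\cap P_M$.

{\bf(c)} For any flat $E\subset E_M$, a vertex of $E\cap P_M$ has at least $\dim E$ vanishing $L$-coordinates. If it has exactly $\dim E$, then $E\cap P_M$ is a simplicial cone near that vertex and has full dimension in $E$.

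{\bf(d)} Conditions (F) and (D) do not change when the normals are multiplied by positive numbers.
\end{remark}

\section{Combinatorial Formulas below the Thresholds}\label{low}

Condition (F) asks for a flat in an unknown position. Here we show that in low dimensions, or with few active constraints, it can be replaced by conditions on signs.

\begin{definition}[\bf combinatorial type]\label{type}
The {\sc combinatorial type} of $z$ consists of the active set $I$ and the sign vectors of all $(p,t)\in\R^I\times\R$ with $\sum_{i\in I}p_ia_i=tv$.
\end{definition}

This is the same information as the oriented matroid of the active normals and $v$. We use two standard facts \cite[Chapter~3]{om}. The type determines the rank of each family of active normals and the set of sign vectors of $(\la a_i,w\ra)_{i\in I}$, $w\in\R^n$. The type is in turn determined by $I$ and the signs of the minors of the matrix with columns $a_i$, $i\in I$, and $v$.

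\begin{theorem}[\bf combinatorial description of the coderivative at zero]\label{comb}
In addition to {\rm(H1)} and {\rm(H2)}, let $n\le5$ or $|I|\le n+1$. Then $q\in Q(z)$ if and only if some admissible set $M$ satisfies {\rm(D)} or one of the following conditions:

{\bf(C1)} $d\le0$ or $P_M=\Lm_M$.

{\bf(C2)} $d\ge1$, and there are a set $L'\subset L$ with $|L'|=d+1$ and points $p^i\in\Lm_M$, $i\in L'$, such that $p^i_i>0$ and $p^i$ vanishes on $L'\setminus\{i\}$.

{\bf(C3)} $r<n$, and $\emp\ne\{p\in P_M\,|\,p_j=0\}\subset\Lm_M$ for some $j\in J$.

{\bf(C4)} $J\ne\emp$, $r+|J|\le n+1$, and no point of $P_M$ has all its $J$-coordinates negative.

\noindent In particular, for given $n$ and $m$, the cone $Q(z)$ then depends only on the combinatorial type of $z$.
\end{theorem}
\pf All five conditions are statements about ranks and the sign vectors just mentioned. In (D), note that $w$ exists automatically if $r<n$, while for $r=n$ it is nonzero exactly when its sign vector on $M$ is. So the last assertion follows from the first, which we deduce from Proposition~\ref{crit}.\\[1ex]
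{\bf Step~1:} {\em Each of} (C1)--(C4) {\em implies} (F). For (C1) take a singleton or $E_M$. For (C2) take the affine hull of the points $p^i$. It has dimension $d$, and an affine combination of these points with nonnegative $L'$-coordinates is a convex combination. For (C3) take $\{p\in E_M\,|\,p_j=0\}$.

Under (C4), separation gives $0\ne\mu\in\R^J_+$ with $\la\mu,p_J\ra\ge0$ on $P_M$, where $p_J:=(p_j)_{j\in J}$. Fix $\bar p\in\Lm_M$. Let $E$ consist of the points $p\in E_M$ such that, for some $t\in\R$,
$$
p_J=t\bar p_J\;\mbox{ if }\;\la\mu,\bar p_J\ra>0,\qquad p_J=\bar p_J+t\mu\;\mbox{ if }\;\la\mu,\bar p_J\ra=0.
$$
Then $\bar p\in E$ and $\dim E\ge d+n-r-(|J|-1)\ge d$. In both cases $t\ge0$ on $E\cap P_M$, so (F) holds.\vspace{1ex}

For the converse, let $M$ satisfy (F) with a flat $E$, but neither (D) nor (C1). Then $d\ge1$, $J\ne\emp$, and $E\ne E_M$, whence $c:=n-r\ge1$. By Remark~\ref{rem}(a,b) we may take $\dim E=d$, and
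\begin{equation}\label{few}
\mbox{no point of $\Lm_M$ has more than $d$ vanishing $L$-coordinates.}
\end{equation}
{\bf Step~2:} {\em The case $d=1$ or $|L|\le d+1$.} By \eqref{few} and Remark~\ref{rem}(c), the polytope $E\cap P_M$ has dimension $d$. It has at most $|L|$ facets, so in the present case it is a simplex. Its vertices and the indices of $d+1$ inequalities that define its facets give (C2).\\[1ex]
{\bf Step~3:} {\em The case $d\ge2$ and $|L|\ge d+2$.} Now $|I|\ge n+2$, so $n\le5$ and $|J|=n+d-|L|\le3$. By the affine Farkas lemma on $E$, there are numbers $\beta_j,\beta_{ji}\ge0$ such that the functions
\begin{equation}\label{farkas}
\phi_j(p):=p_j-\beta_j-\sum_{i\in L}\beta_{ji}p_i,\qquad j\in J,
\end{equation}
vanish on $E$. Thus $p_J\ge\phi(p)$ on $P_M$, and $V:=\phi(E_M)$ is a linear subspace of $\R^J$. The flat $\{p\in E_M\,|\,\phi(p)=0\}$ contains $E$ and meets $P_M$ in a nonempty polytope inside $\Lm_M$. By \eqref{few} and Remark~\ref{rem}(c) its dimension is $d$. Hence $\dim V=c$.

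We claim that for each nonzero $e\in V$,
\begin{equation}\label{escape}
P_e:=\{p\in P_M\,|\,\phi(p)\in\R_+e\}\not\subset\Lm_M.
\end{equation}
Indeed, the flat $E':=\{p\in E_M\,|\,\phi(p)\in\R e\}$ has dimension $d+1$. Write $\phi(p)=t(p)e$ on it. If the nonempty set $P_e$ were contained in $\Lm_M$, then $t$ would attain its maximum over $E'\cap P_M$ on a bounded face lying in $\Lm_M$. A vertex of that face would violate \eqref{few}.

It follows from \eqref{escape} that $V\cap\R^J_+=\{0\}$, and so $1\le c\le|J|-1$. Suppose that $c=|J|-1$, that is, $r+|J|=n+1$. A point $p\in P_M$ with all $J$-coordinates negative would give the nonzero vector $-\phi(p)\in V\cap\R^J_+$. Hence (C4) holds.

The only remaining possibility is $c=1$ and $|J|=3$. Then $V=\R e$, where $e$ has entries of both signs. Replacing $e$ by $-e$ if needed, we may assume that exactly one entry $e_j$ is negative. On $P_e$ the other two $J$-coordinates are nonnegative, so \eqref{escape} yields a point of $P_M$ with $p_j<0$. Joining it to a point of $\Lm_M$, we see that $P_M$ contains points with $p_j=0$. Every such point has $\phi_j(p)\le0$. It therefore lies in $P_e$, and hence in $\Lm_M$. This is (C3). \h

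\section{Universality of the Coderivative}\label{uni}

We turn to $m=n+2$ with all constraints active and all entries of $q$ nonzero. Then $M=I$ is the only admissible set, and $d=2$. The next lemma turns (F) into a question about plane transversals.

\begin{lemma}[\bf plane transversals to a cycle of faces]\label{plane}
In this setting, let $L$ be identified with the cyclic group $\Z/l\Z$, where $l\ge4$. Assume that no point of $\Lm_I$ has two vanishing $L$-coordinates whose indices are not consecutive. Then $q\in Q(z)$ if and only if some plane in $E_I$ meets all the faces
$$
F_i:=\{p\in\Lm_I\,|\,p_{i-1}=p_i=0\},\qquad i\in L.
$$
\end{lemma}
\pf Since $l\ge4$, no point of $\Lm_I$ has three vanishing $L$-coordinates. Thus (D) fails, and $q\in Q(z)$ means that (F) holds with a plane $E$.

If it does, $E\cap P_I$ is a two-dimensional polygon by Remark~\ref{rem}(c). Label each edge by the index of an inequality that defines it. Different edges have different labels, and adjacent edges have consecutive ones. The labels thus form a cycle in the cycle graph on $L$, and this must be the whole graph. Hence each $F_i$ contains a vertex of the polygon.

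Conversely, let a plane $E\subset E_I$ contain points $p^i\in F_i$ for all $i\in L$. The coordinate $p_i$ vanishes at $p^i$ and $p^{i+1}$ and is positive at the remaining points. So the points are distinct, and $p_i\ge0$ defines the edge $[p^i,p^{i+1}]$ of their convex hull. These edges close up, so there are no others. Therefore $E\cap P_I$ equals the convex hull, which lies in $\Lm_I$. \h

We now design the faces $F_i$ so that a plane through them performs arithmetic.

\begin{theorem}[\bf universality with $n+2$ constraints]\label{univ}
Let $\Theta\subset[-1,1]^\kappa$ be a compact semialgebraic set. Then there are a dimension $n$, positively linearly independent unit vectors $a_1,\ldots,a_{n+2}\in\R^n$, a vector $q\in\{-1,1\}^{n+2}$, and an injective affine map $v\colon\R^\kappa\to\R^n$ with the following property. For every $\theta\in[-1,1]^\kappa$, the point $z(\theta):=(0,a,0,v(\theta))$ belongs to $\gph G$, and
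$$
\Phi(q)\in D^*G\big(z(\theta)\big)(0)\iff\theta\in\Theta.
$$
\end{theorem}
\pf The construction and its verification take five steps.\\[1ex]
{\bf Step~1:} {\em Elementary equations.} We first represent $\Theta$ as the set of $\theta\in[-1,1]^\kappa$ for which a system
\begin{equation}\label{sys}
X\in\Xi,\qquad(X_1,\ldots,X_\kappa)=\theta,\qquad X_{\alpha(i)}X_{\beta(i)}=X_{\gamma(i)}\;\mbox{ for }\;i=2,\ldots,R-1
\end{equation}
is solvable, where $R\ge2$ and $\Xi\subset[-1,1]^\rho$ is a polytope given by linear inequalities.

By the finiteness theorem \cite[Theorem~2.7.2]{bcr}, a closed semialgebraic set is a finite union of finite intersections $\bigcup_s\bigcap_t\{f_{st}\ge0\}$ with polynomials $f_{st}$. Scale these so that $|f_{st}|\le1$ on the cube. A point $\theta$ of the cube then lies in $\Theta$ exactly when
$$
\prod_s\sum_t\big(f_{st}(\theta)-y_{st}^2\big)^2=0
$$
for some $y_{st}\in[-1,1]$. Build up all monomials of this equation by successive multiplications, with a new variable in $[-1,1]$ for each product. The equation becomes linear, and we arrive at \eqref{sys}.\\[1ex]
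{\bf Step~2:} {\em A polytope with prescribed faces.} Put
$$
l:=R+2,\qquad L:=\{0,\ldots,R+1\}=\Z/l\Z,\qquad H_i:=3(R^2-i^2),\qquad B:=9R^2.
$$
To each $i\in L$ we attach a linear system $\mathcal S_i$ in the variables $\zeta=(\xi,\eta,Y,Z)\in\R\times\R\times\R^\rho\times\R^\rho$:
$$
\begin{array}{ll}
\mathcal S_{R+1}:&(\xi,\eta)=(0,0),\quad Y=Z=0;\\[0.5ex]
\mathcal S_0:&(\xi,\eta)=(0,H_0),\quad Y=0;\\[0.5ex]
\mathcal S_R:&(\xi,\eta)=(R,0),\quad Z=0;\\[0.5ex]
\mathcal S_1:&(\xi,\eta)=(1,H_1),\quad Z=H_1Y,\quad Y\in\Xi,\quad(Y_1,\ldots,Y_\kappa)=\theta;\\[0.5ex]
\mathcal S_i:&\xi=i,\quad i(\eta-H_i)=Y_{\alpha(i)},\quad iZ_{\beta(i)}=H_iY_{\beta(i)}+Y_{\gamma(i)}\qquad(2\le i\le R-1).
\end{array}
$$
Write each system as a list of affine inequalities $f(\zeta,\theta)\ge0$. Let $K$ be an integer that bounds all the functions $|f|$ for $\|\zeta\|_\infty\le B$ and $\|\theta\|_\infty\le1$. With further variables $\sigma\in\R^L$, define the polytope $\Delta(\theta)$ by
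\begin{align}
&\sigma_i\ge0&&\mbox{for }\;i\in L,\label{Z1}\\
&\sigma_i\le B,\quad-B\le\zeta_t\le B&&\mbox{for all coordinates},\label{Z2}\\
&\sigma_i+\sigma_{i'}\ge1&&\mbox{for distinct nonconsecutive }\;i,i'\in L,\label{Z3}\\
&f(\zeta,\theta)+K(\sigma_{i-1}+\sigma_i)\ge0&&\mbox{for }\;i\in L\;\mbox{ and all $f$ from }\mathcal S_i.\label{Z4}
\end{align}
Inequalities \eqref{Z4} impose $\mathcal S_i$ where $\sigma_{i-1}=\sigma_i=0$, and they hold automatically where $\sigma_{i-1}+\sigma_i\ge1$. In particular, $\Delta(\theta)$ contains the point $\sigma={\bf1}$, $\zeta=0$ for every $\theta$ in the cube.\\[1ex]
{\bf Step~3:} {\em Realizing $\Delta(\theta)$ as a set of multipliers.} Let $m$ be the number of inequalities in \eqref{Z1}--\eqref{Z4}, and let $m_0:=l+2+2\rho$. In the coordinates $y:=(\sigma,\zeta+B{\bf1})\in\R^{m_0}$ the inequalities read
$$
y\ge0,\qquad Wy+c(\theta)\ge0,
$$
where the matrix $W$ is constant and $c$ is affine. The map $c$ is injective because of the last equations of $\mathcal S_1$. Put $n:=m-2$ and $v(\theta):=(c(\theta),0)$, and let $a_1,\ldots,a_m$ be the columns of the linear map
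$$
\R^{m_0}\times\R^{m-m_0}\ni(y,y')\longmapsto(y'-Wy,\,0)\in\R^{m-m_0}\times\R^{m_0-2}=\R^n.
$$
Then $y\mapsto(y,Wy+c(\theta))$ is an affine bijection of $\R^{m_0}$ onto $E_I$ that takes $\Delta(\theta)$ to $\Lm_I$. Since $\Lm_I$ is nonempty, (H1) holds at $z(\theta)$. Since it is also bounded, (H2) holds.

Let $q$ equal $1$ on the $l$ coordinates corresponding to $\sigma$, and $-1$ on all others. By \eqref{Z3} and Lemma~\ref{plane}, we have $q\in Q(z(\theta))$ if and only if a plane meets all the faces $F_i=\Delta(\theta)\cap\{\sigma_{i-1}=\sigma_i=0\}$. By Remark~\ref{rem}(d), this remains true after the $a_i$ are normalized. We show that such a plane exists exactly when \eqref{sys} is solvable.\\[1ex]
{\bf Step~4:} {\em A transversal plane gives a solution.} The plane contains a solution of each $\mathcal S_i$. Those of $\mathcal S_{R+1}$, $\mathcal S_0$, and $\mathcal S_R$ have affinely independent $(\xi,\eta)$-parts. So all coordinates are affine functions of $(\xi,\eta)$ on the plane, and the same three systems give
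$$
Y=\xi X,\qquad Z=\eta X'\qquad\mbox{for some }\;X,X'\in\R^\rho.
$$
System $\mathcal S_1$ yields $X'=X\in\Xi$ and $(X_1,\ldots,X_\kappa)=\theta$. For $2\le i\le R-1$, the solution of $\mathcal S_i$ has $Y=iX$ and $\eta=H_i+X_{\alpha(i)}$. Its last equation, divided by $i$, is
$$
\big(H_i+X_{\alpha(i)}\big)X_{\beta(i)}=H_iX_{\beta(i)}+X_{\gamma(i)}.
$$
Thus $X$ solves \eqref{sys}.\\[1ex]
{\bf Step~5:} {\em A solution gives a transversal plane.} Let $X$ solve \eqref{sys}. Put $\eta_i:=H_i+X_{\alpha(i)}$ for $2\le i\le R-1$ and $\eta_i:=H_i$ for $i=0,1,R$. Consider the points
$$
\omega_i:=(i,\eta_i)\;\mbox{ for }\;0\le i\le R,\qquad\omega_{R+1}:=(0,0).
$$
We have $\eta_R=0$ and $1\le\eta_i\le3R^2$ for $i<R$. The second differences of the sequence $\eta_i$ are at most $-6+4=-2$.

For $0\le i<R$, let $\lambda_i(\xi)$ be the affine function whose graph passes through $\omega_i$ and $\omega_{i+1}$. Its slope is at most $6R$ in absolute value, so $\lambda_i\le B$ on $[0,R]$. The bound on second differences gives $\lambda_i(t)\ge\eta_t+2$ for $t\in\{0,\ldots,R\}\setminus\{i,i+1\}$. In every case $\lambda_i(0)\ge\eta_0\ge1$. Define a plane, parametrized by $(\xi,\eta)$, by
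$$
Y=\xi X,\quad Z=\eta X,\quad\sigma_i=\lambda_i(\xi)-\eta\;\mbox{ for }\;0\le i<R,\quad\sigma_R=\eta,\quad\sigma_{R+1}=\xi.
$$
At its point over $\omega_i$ we have $\sigma_{i-1}=\sigma_i=0$, and all other $\sigma$-coordinates lie in $[1,B]$. The $\zeta$-part of this point solves $\mathcal S_i$ and satisfies $\|\zeta\|_\infty\le B$. Hence the point satisfies \eqref{Z1}--\eqref{Z4} and belongs to $F_i$. \h

The normals constructed above do not span $\R^n$. At the price of more constraints, the conclusion also holds at a vertex of $C(a,b)$. To see this, add a basis of a complement of their span as further active normals, with $q_i=0$. The new multipliers vanish on every $E_M$. So (F) for a larger set $M$ implies (F) for the original one, and (D) still fails by Remark~\ref{rem}(a).

\section{Complexity, Robust Stability, and Optimality Conditions}\label{cons}

The class $\exists\R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals, and it contains ${\rm NP}$ \cite{scm}. By \cite[Theorem~7]{aam}, the following problem, called ETR-INV, is $\exists\R$-complete: decide whether a system of equations of the forms $t=1$, $t+t'=t''$, and $tt'=1$ has a solution with all variables in $[1/2,2]$.

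\begin{theorem}[\bf complexity of exact evaluation]\label{compl}
Consider the problem of deciding whether $q\in Q(z)$, given $n$, $m$, and rational $q$ and $z$ satisfying {\rm(H1)} and {\rm(H2)}. On instances with $m\le n+1$ it is solvable in polynomial time. On instances with $m=n+2$ it is $\exists\R$-complete.
\end{theorem}
\pf Let $m\le n+1$. We may assume that $\supp q\subset I$. If $|I|\le n$, the answer is positive by (C1). Let $|I|=n+1$. An admissible set $M\ne I$ exists exactly when some $I\setminus\{i\}$ is admissible, and then (C1) holds. For $M=I$ we have $d=1$, and (C1)--(C4) are tested by polynomially many linear programs.

In (D) with $M=I$ we may take $|S|=n-1$. Indeed, the polyhedral cone of suitable vectors $w$, together with zero, contains a line or has an extreme ray. A generator of either is orthogonal to at least $n-1$ normals, including those indexed by $S$, so $S$ can be enlarged. This leaves $\binom{n+1}{2}$ sets $S$, each of which is tested by linear programming.

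For hardness, take an instance of ETR-INV, divide its variables by $2$, and add a variable fixed at $1/4$. The instance becomes a system \eqref{sys} with $\kappa=0$ and an integer description of $\Xi$. Steps~2 and 3 of the proof of Theorem~\ref{univ}, without normalizing the $a_i$, convert it in polynomial time into an equivalent instance with integer data and $m=n+2$.

For membership in $\exists\R$, encode $M$ and $S$ by variables satisfying $t^2=t$. Condition (D) is existential. By the Farkas lemma, (F) asserts the existence of a point $\bar p\in\Lm_M$, an orthogonal projector $\Pi$ of $\R^M$ with trace at least $d$, and coefficients $\beta_j,\beta_{ji}\ge0$ such that the flat $\bar p+\Pi\R^M$ lies in $E_M$ and the functions \eqref{farkas} vanish on it. This is an existential formula of polynomial size. \h

Consequently, unless ${\rm NP}=\exists\R$, the coderivative has no exact formula under PLICQ in which one chooses polynomially many index sets and then checks a condition in polynomial time, for example by linear programming.

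The next result does not mention generalized derivatives, so the obstruction cannot be blamed on their choice. A multifunction $\Psi$ is {\em Lipschitz-like} around $(\bar\beta,z)\in\gph\Psi$ if there are a constant $K$ and a neighborhood $O$ of $z$ such that ${\rm dist}(z';\Psi(\beta'))\le K|\beta-\beta'|$ for all $\beta,\beta'$ near $\bar\beta$ and $z'\in\Psi(\beta)\cap O$. For a locally closed graph, Mordukhovich's criterion says that this holds exactly when $D^*\Psi(\bar\beta,z)(0)=\{0\}$; see \cite[Theorem~9.40]{rw}.

\begin{corollary}[\bf robust stability under one mixed constraint]\label{stab}
Assume {\rm(H1)}, {\rm(H2)}, and $\supp q\subset I$, and put
$$
\Psi(\beta):=\big\{(x',a',b',v')\in\gph G\;\big|\;\la q,b'-A'x'\ra\le\beta\big\},\qquad\beta\in\R.
$$
Then $\Psi$ fails to be Lipschitz-like around $(0,z)$ if and only if $q\in Q(z)$. For the data of Theorem~{\rm\ref{univ}} and $\theta\in[-1,1]^\kappa$, this happens at $z(\theta)$ exactly when $\theta\in\Theta$. For rational data with $m=n+2$, deciding this failure is $\exists\R$-complete.
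\end{corollary}
\pf Let $f(z'):=\la q,b'-A'x'\ra$. Then $f(z)=0$ and $-\nabla f(z)=(\Phi(q),0)$. The change of coordinates $(\beta,z')\mapsto(\beta-f(z'),z')$ takes $\gph\Psi$ onto $\R_+\times\gph G$. Hence
$$
N\big((0,z);\gph\Psi\big)=\big\{\big(-t,\,z^*+t\nabla f(z)\big)\;\big|\;t\ge0,\;z^*\in N(z;\gph G)\big\}.
$$
Thus $D^*\Psi(0,z)(0)\ne\{0\}$ exactly when $(\Phi(q),0)\in N(z;\gph G)$. Theorems~\ref{univ} and \ref{compl} give the rest. \h

We return to optimal control. With the data of Theorem~\ref{univ} and $\theta\in[-1,1]^\kappa$, consider the Bolza problem of \cite{ccmn} for \eqref{SP} with zero terminal cost, control set $U=\{0\}$, and
\begin{equation}\label{data}
g\equiv v(\theta),\qquad\big(x(0),a(0),b(0)\big)=(0,a,0),\qquad\mbox{running cost }\;\ell=\la q,b-Ax\ra.
\end{equation}
The {\em rest process} $(x,a,b,u)\equiv(0,a,0,0)$ is feasible. To test it as a candidate, form the discrete problem $(P_k)$ of \cite[Section~5]{ccmn} with the rest process as reference. We allow any steps $h_0,\ldots,h_{\nu-1}$ with $\nu\ge2$, and any tolerance $\delta_k\in(0,1)$ in the constraints $\big|\|a_i\|-1\big|\le\delta_k$. {\em Normal form} means that the cost multiplier equals $1$.

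\begin{corollary}[\bf gap between the two sets of optimality conditions]\label{opt}
For the data \eqref{data}, the discrete rest process satisfies the conditions of {\rm\cite[Theorem~7.2]{ccmn}} in normal form for every $\theta\in[-1,1]^\kappa$. It satisfies those of {\rm\cite[Theorem~7.1]{ccmn}} in normal form if and only if $\theta\in\Theta$.
\end{corollary}
\pf At the rest process the quadratic penalty terms of $(P_k)$ have zero gradient and the norm constraints are inactive. The running cost does not depend on velocities, and $-\nabla\ell=\Phi(q)$. The conditions of \cite[Theorem~7.1]{ccmn} therefore ask for adjoint vectors $\pi_j=(\pi^x_j,\pi^a_j,\pi^b_j)$, $j=0,\ldots,\nu$, such that
\begin{gather}
\pi^a_j=0,\quad\pi^b_j=0\quad(j=1,\ldots,\nu),\qquad\pi^x_\nu=0,\label{trans}\\
\frac{\pi_{j+1}-\pi_j}{h_j}+\Phi(q)\in D^*G\big(z(\theta)\big)(\pi^x_{j+1})\quad(j=0,\ldots,\nu-1).\label{EL}
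\end{gather}
Here $\pi^x_\nu=0$ because the multiplier of the endpoint constraint equals $\pi^b_\nu$.

If $\theta\in\Theta$, the zero adjoint vectors satisfy these conditions. Conversely, take $j=\nu-1\ge1$ in \eqref{EL}. By \eqref{trans} the argument of the coderivative is zero, and the $b$-component of the left-hand side is $-q$. So $q\in Q(z(\theta))$ by \eqref{Q}, which means that $\theta\in\Theta$.

In \cite[Theorem~7.2]{ccmn} the coderivative in \eqref{EL} is replaced by its upper estimate. At the argument zero that estimate contains $\Phi(q)$, since all constraints are active. Hence the zero adjoint vectors work for every $\theta$. \h

\section{A Minimal Example}\label{exam}

We finish with an example of the smallest size that Theorem~\ref{comb} allows. Let $n=6$, $m=8$, $x=0$, $b=0$, and $q=(1,1,1,1,-1,-1,-1,-1)$. For $\theta\in[\frac13,\frac23]^4$ put
\begin{equation}\label{ex}
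(a_1,\ldots,a_8):=\left(\begin{array}{rrrrrrrr}
1&1&1&1&0&0&0&0\\
0&2&1&4&-1&0&0&0\\
4&0&2&1&0&-1&0&0\\
1&4&0&2&0&0&-1&0\\
2&1&4&0&0&0&0&-1\\
0&0&0&0&0&0&0&0
\end{array}\right),\qquad
v(\theta):=\left(\begin{array}{c}1\\2\theta_1\\2\theta_2\\2\theta_3\\2\theta_4\\0\end{array}\right).
\end{equation}

\begin{theorem}[\bf sharpness of both thresholds]\label{sharp}
For the data \eqref{ex} and $\theta\in[\frac13,\frac23]^4$, the point $z(\theta)=(0,a,0,v(\theta))$ satisfies {\rm(H1)} and {\rm(H2)}, and
\begin{equation}\label{wall}
q\in Q\big(z(\theta)\big)\iff\theta_1\theta_2\theta_3\theta_4\le(1-\theta_1)(1-\theta_2)(1-\theta_3)(1-\theta_4).
\end{equation}
For given $n$ and $m$, the combinatorial type determines $Q(z)$ among all points satisfying {\rm(H1)} and {\rm(H2)} if and only if $n\le5$ or $m\le n+1$.
\end{theorem}
\pf A nonnegative dependency among the columns has $p_1=\dots=p_4=0$ by the first row, and then it vanishes entirely. This is (H2).

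Use $(p_1,\ldots,p_4)$, with indices modulo $4$, as barycentric coordinates on $E_I$. Then $P_I$ is a tetrahedron with vertices $e_1,\ldots,e_4$. The polytope $\Lm_I$ is cut out of it by
\begin{equation}\label{cuts}
2p_{i+1}+p_{i+2}+4p_{i+3}\ge2\theta_i,\qquad i=1,\ldots,4.
\end{equation}
If $p_2=p_4=0$, adding the first and third inequalities gives $1\ge\frac43$. The case $p_1=p_3=0$ is excluded in the same way. So the hypothesis of Lemma~\ref{plane} holds, and its four faces lie on the edges $[e_i,e_{i+1}]$.

At the point $(1-t_i)e_i+t_ie_{i+1}$, inequalities \eqref{cuts} become
$$
t_i\ge\theta_i,\qquad4(1-t_i)\ge2\theta_{i+1},\qquad1+3t_i\ge2\theta_{i+2},\qquad2-t_i\ge2\theta_{i+3}.
$$
They force $\theta_i\le t_i<1$, and they hold for all $t_i\in[\theta_i,\frac23]$. In particular, (H1) holds. Four such points are coplanar exactly when their determinant $\prod(1-t_i)-\prod t_i$ vanishes, that is, when
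$$
\prod_{i=1}^4\frac{t_i}{1-t_i}=1.
$$
This is Menelaus' theorem for a skew quadrilateral. The product is continuous, increases in each $t_i$, and equals $16$ when all $t_i=\frac23$. It therefore takes the value $1$ at feasible $t$ exactly when its value at $t=\theta$ is at most $1$. This proves \eqref{wall}.

Now take $\theta=(s,s,t,\frac12)$ with $(s,t)$ near $(\frac12,\frac12)$. Condition \eqref{wall} becomes
$$
t\le\frac{(1-s)^2}{s^2+(1-s)^2}.
$$
The minors of the matrix $(a_1,\ldots,a_8,v(\theta))$ are affine in $(s,t)$, so the combinatorial type is locally constant outside finitely many lines. The boundary curve above is analytic and not straight, so it has a point outside these lines. Near that point the type is constant but $Q(z(\theta))$ is not.

For $n>6$, append for each new coordinate its unit vector as an active normal, with the entry $1$ in $v$ and the entry $-1$ in $q$. The new multipliers equal $1$ on $E_I$, and the argument is unchanged. For $m>n+2$, append inactive constraints with $q_i=0$. This covers all pairs with $n\ge6$ and $m\ge n+2$, and Theorem~\ref{comb} covers the others. \h

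\begin{remark}
The example shows the mechanism behind our lower bounds. A small tilt of the normals turns the zero row of \eqref{ex} into an additional equation for the multipliers. The plane defined by that equation is arbitrary, however small the tilt. The limiting coderivative therefore has to account for all plane sections of the tetrahedron. Moving only the offsets creates no new equation.

We make no claim about $D^*G(z)(w)$ for $w\ne0$, but any exact formula for the whole coderivative must include $w=0$. Our results leave the necessary conditions of \cite{ccmn} valid, and they do not exclude other, inequivalent conditions. They show that under PLICQ a version of \cite[Theorem~7.2]{ccmn} with the same normal extremals as \cite[Theorem~7.1]{ccmn} would have to describe arbitrary compact semialgebraic sets.
\end{remark}

\end{document}
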